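# Risk measures that keep influence maximization submodular

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value-at-risk and conditional value-at-risk destroy the submodularity of influence spread. We determine all risk measures that do not. A monotone, law-invariant risk measure that fixes constants makes the number of active vertices submodular on every independent cascade network if and only if, on positive integer outcomes, it is a mixture of risk averse entropic measures, the mean, the worst case and the best case. These mixtures remain submodular on all decreasing cascades. For independent cascades in which every walk contains a bounded number of random edges, we maximize any finite such mixture within the optimal factor $1-1/e-\varepsilon$ under a matroid constraint. The algorithm runs in randomized polynomial time, however strong the risk aversion is.

Keywords: submodular function, risk measure, influence maximization, approximation algorithm

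## 1. Introduction

Let $V$ be a finite set. A function $F:2^V\to\mathbb R$ is *submodular* if $F(X\cap Y)+F(X\cup Y)\le F(X)+F(Y)$ for all $X,Y$, and *monotone* if adding elements never decreases it. Let $f(X,\omega)$ be a utility that is monotone submodular in $X$ in each random scenario $\omega$. A decision maker who summarizes a random utility by a risk measure $\rho$ faces the problem

$$\text{maximize } \rho(f(X,\omega)),\quad\text{subject to } X\in\mathcal I, \tag{1}$$

where $\mathcal I\subseteq 2^V$ is the feasible family. If $\rho$ is the expectation, the objective is submodular, and (1) has a $1-1/e$ approximation whenever $\mathcal I$ is a matroid [1]. Our main example is the following.

**Example 1.1.** *In the independent cascade model [2], each edge $e$ of a directed graph on $V$ is live independently with probability $p(e)\in(0,1]$. The active set $A(X)$ consists of the vertices reachable from $X$ along live edges. The utility is $f(X,\omega)=g(A(X))$, where the payoff $g$ is nonnegative, monotone and submodular. The usual payoff is $g(A)=|A|$.*

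*An edge is random if $p(e)<1$, and sure otherwise. The random depth of the network is the supremum of the number of random edges on a directed walk. Bipartite networks and the selection of independently failing items have random depth at most one. A campaign of $d$ rounds on an arbitrary graph, in which active vertices try their edges afresh in every round, has random depth at most $d$ after making one copy of the graph per round.*

Maehara [3] studied (1) for value-at-risk (VaR) and conditional value-at-risk (CVaR). He showed that neither is submodular in Example 1.1, and that for general utilities CVaR has no multiplicative approximation at high confidence. He contrasted this with the continuous case, where CVaR preserves concavity. Two questions follow. Which attitudes to risk preserve submodularity? Can they be optimized when the bad outcomes are too rare to be sampled?

### Contributions

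- We answer the first question completely for independent cascades. The risk measures that preserve submodularity are exactly the mixtures of risk averse entropic measures, the mean, the worst case and the best case. Neither convexity nor translation invariance is assumed (Section 3).
- We identify the diffusion models for which this answer persists. These mixtures are submodular on every decreasing cascade, with every monotone submodular payoff (Section 2). One vertex with any other finite-valued activation rule rules out all but the mixtures of the mean and the two extremes (Section 3).
- We answer the second question for independent cascades of bounded random depth. We approximate the objective by a function that is exactly submodular and computable in polynomial time. This gives the optimal factor $1-1/e-\varepsilon$ for the usual payoff, and the same factor with an inverse polynomial additive error for general payoffs (Section 4).

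## 2. Risk measures and cascades

A *risk measure* assigns a real number $\rho(Y)$ to every bounded nonnegative random variable $Y$. As in [3], larger values are better. We require only that $\rho(Y)$ depends on the law of $Y$ alone, that $Y\le Y'$ implies $\rho(Y)\le\rho(Y')$, and that $\rho(c)=c$ for constants $c$. This covers VaR, CVaR and the certainty equivalents of expected utility theory.

The *entropic measure* with parameter $\lambda\ne0$ is

$$\mathrm{Ent}_\lambda(Y)=-\frac1\lambda\log\mathbf E[e^{-\lambda Y}].$$

It is risk averse for $\lambda>0$ and risk seeking for $\lambda<0$. Its limits $\mathrm{Ent}_0$, $\mathrm{Ent}_\infty$ and $\mathrm{Ent}_{-\infty}$ are the mean, the essential minimum and the essential maximum. For a probability measure $\mu$ on $[-\infty,\infty]$, put

$$\rho_\mu(Y)=\int \mathrm{Ent}_\lambda(Y)\,d\mu(\lambda).$$

We call $\mu$ *admissible* if it gives no mass to the open interval $(-\infty,0)$.

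We describe diffusion models by hazards. Each vertex $v$ has a monotone *hazard* $h_v:2^{V-v}\to[0,\infty]$ with $h_v(\emptyset)=0$, and an independent exponential threshold $\tau_v$ of mean one. The active set $A(X)$ is the smallest $A\supseteq X$ such that $h_v(A)<\tau_v$ for all $v\notin A$. This is the general threshold model [2] with activation functions $1-e^{-h_v}$.

The model is a *decreasing cascade* [4] if every $h_v$ is submodular. This means that an attempt to activate $v$ is no more likely to succeed when more attempts have already failed. Independent cascades are the case $h_v(S)=-\sum_{u\in S}\log(1-p(u,v))$, with $p=0$ on non-edges.

We repeatedly use the following observation. If $F$ is monotone submodular and a set map $\Gamma$ preserves unions, then $F\circ\Gamma$ is monotone submodular. Indeed, $\Gamma(X\cap Y)\subseteq\Gamma(X)\cap\Gamma(Y)$. We also use the four functions theorem.

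**Theorem 2.1** (Ahlswede and Daykin [5]). *Let $a_1,\dots,a_4$ be nonnegative functions on the subsets of a finite set. If $a_1(N)a_2(N')\le a_3(N\cap N')a_4(N\cup N')$ for all $N,N'$, then $(\sum a_1)(\sum a_2)\le(\sum a_3)(\sum a_4)$.*

**Proposition 2.2.** *For every decreasing cascade, every monotone submodular payoff $g$ and every admissible $\mu$, the function $X\mapsto\rho_\mu(g(A(X)))$ is monotone submodular.*

*Proof.* Monotonicity is clear, and it suffices to treat each $\mathrm{Ent}_\lambda$ separately.

Let $\lambda=-\infty$. By submodularity, $h_v(S)>0$ if and only if $h_v(\{u\})>0$ for some $u\in S$. Hence the largest possible active set is the set reachable from $X$ along such pairs $(u,v)$. It occurs when all thresholds are small, which has positive probability. Reachability preserves unions, so this case holds.

The cases $\lambda=0,\infty$ are limits of the cases $0<\lambda<\infty$, in which we absorb $\lambda$ into $g$. We may assume that the hazards are finite, by replacing $h_v$ with $\min\{h_v,c\}$ and letting $c\to\infty$. Put $Z(X)=\mathbf E[e^{-g(A(X))}]$. We prove

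$$Z(X)Z(Y)\le Z(X\cap Y)Z(X\cup Y) \tag{2}$$

by induction on $|V|$, adapting an argument of van den Berg and Kahn [6]. It is trivial for $|V|\le1$. As usual for submodularity, it suffices to consider $|X\setminus Y|=|Y\setminus X|=1$.

For $u\in V$, define a decreasing cascade and a payoff on $V-u$ by

$$h'_v(S)=h_v(S+u)-h_v(\{u\}),\qquad g'(S)=g(S+u),$$

with associated $A'$ and $Z'$. The random set $N=\{v\ne u:\tau_v\le h_v(\{u\})\}$ has a product law $\pi$. Given $N$, the variables $\tau_v-h_v(\{u\})$ for the remaining $v$ are again independent exponentials. Therefore

$$Z(S+u)=\sum_N\pi(N)Z'(S\cup N)\qquad(S\subseteq V-u). \tag{3}$$

*Case 1 ($X\cap Y\ne\emptyset$).* Take $u\in X\cap Y$, and write $X'=X-u$ and $Y'=Y-u$. The induction hypothesis and the fact that $Z'$ is nonincreasing give

$$Z'(X'\cup N)Z'(Y'\cup N')\le Z'\big((X'\cap Y')\cup(N\cap N')\big)\,Z'(X'\cup Y'\cup N\cup N').$$

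Also $\pi(N)\pi(N')=\pi(N\cap N')\pi(N\cup N')$. Thus Theorem 2.1 and (3) give (2).

*Case 2 ($X=\{u\}$, $Y=\{w\}$).* We have $Z'(N+w)\ge Z'(N)Z'(\{w\})/Z'(\emptyset)$, by induction if $w\notin N$ and by monotonicity otherwise. Hence (3) gives

$$Z(\{u,w\})\ge Z(\{u\})\,Z'(\{w\})/Z'(\emptyset).$$

Submodularity gives $h'_v\le h_v$, so $A'(\{w\})\subseteq A(\{w\})$ when both models use the same thresholds. It also gives $g'(S)-g'(\emptyset)\le g(S)-g(\emptyset)$. Thus $Z'(\{w\})/Z'(\emptyset)\ge Z(\{w\})/Z(\emptyset)$, and (2) follows. $\square$

## 3. Classification of risk measures

The following is our first main result.

**Theorem 3.1.** *For a risk measure $\rho$, the following are equivalent.*

- (a) *$X\mapsto\rho(|A(X)|)$ is submodular on every independent cascade network of random depth at most one.*
- (b) *It is submodular on every independent cascade network.*
- (c) *It is submodular on every decreasing cascade.*
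- (d) *There is an admissible $\mu$ such that $\rho(Y)=\rho_\mu(Y)$ for every bounded $Y$ with positive integer values.*

The restriction on $Y$ in (d) is unavoidable, because $|A(X)|$ is a positive integer for $X\neq\emptyset$. We show that submodularity forces $\rho$ to be additive over independent sums, and then apply the following theorem.

**Theorem 3.2** (Mu, Pomatto, Strack and Tamuz [7, Theorem 2]). *Let $\Phi$ be a real function on bounded random variables with nonnegative integer values. Suppose that $\Phi$ depends only on the law, is monotone, fixes constants, and satisfies $\Phi(Y+Y')=\Phi(Y)+\Phi(Y')$ for independent $Y,Y'$. Then $\Phi=\rho_\mu$ for a probability measure $\mu$ on $[-\infty,\infty]$.*

*Proof of Theorem 3.1.* Proposition 2.2 shows that (d) implies (c). Clearly (c) implies (b), and (b) implies (a). Assume (a).

*Step 1 (additivity).* Let $P$ take values in $\{1,\dots,M+1\}$, where $M\ge1$. Take a path $w_M\to\dots\to w_1$ of sure edges and a root $s$. Join $s$ to $w_j$ with probability $\mathbf P\{P=j+1\mid P\le j+1\}$, omitting the edge if $\mathbf P\{P=j+1\}=0$. The probability that no edge $(s,w_i)$ with $i\ge j$ is live telescopes to $\mathbf P\{P\le j\}$. Hence $|A(\{s\})|$ has the law of $P$, whereas $|A(\{s,w_M\})|=M+1$.

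Add a disjoint network of this kind, with root $s'$, for a second variable $P'$ independent of $P$. Submodularity for the pair $\{s\},\{s'\}$ and for the pair $\{s,w_M\},\{s,s'\}$ gives

$$\rho(P+P')\le\rho(P)+\rho(P'), \tag{4}$$

$$\rho(P)+\rho(M+1+P')\le M+1+\rho(P+P'). \tag{5}$$

Taking $P'$ constant shows that $\rho(P+c)=\rho(P)+c$ for all $P$ and all positive integers $c$. Applying this identity to $P'$ turns (5) into the reverse of (4). Thus $\rho$ is additive over independent positive integer variables.

It follows that $\Phi(Y)=\rho(Y+1)-1$ satisfies the hypotheses of Theorem 3.2. Hence $\rho=\rho_\mu$ on positive integer variables, for some $\mu$.

*Step 2 (admissibility).* Let $M\ge2$. Join a root $s$ to a vertex $v$ with probability $p=M^{-2}$, and let $B$ indicate that this edge is live. Join $v$ to two vertices $a,b$ by sure edges. Give each of $a,b$ its own $M-1$ leaves, also by sure edges. The utilities are as follows.

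| Seeds | Number of active vertices |
|---|---|
| $\{s\}$ | $1+(2M+1)B$ |
| $\{s,a\}$ or $\{s,b\}$ | $1+M+(M+1)B$ |
| $\{s,a,b\}$ | $1+2M+B$ |

Put $e_\lambda(x)=\mathrm{Ent}_\lambda(xB)$ and $D_\lambda=e_\lambda(1)+e_\lambda(2M+1)-2e_\lambda(M+1)$. Submodularity requires $\int D_\lambda\,d\mu\le0$.

For $\lambda\in[0,\infty]$ we have $0\le e_\lambda(x)\le px$. Hence $D_\lambda\ge-2p(M+1)$, and this bound tends to zero as $M\to\infty$. Also $D_{-\infty}=0$. For $\lambda\in(-\infty,0)$, the function

$$e_\lambda(x)=|\lambda|^{-1}\log(1-p+pe^{|\lambda|x})$$

is convex, so $D_\lambda\ge0$. For each such $\lambda$ we have $D_\lambda=2|\lambda|^{-1}\log M-1+o(1)\to\infty$. If $\mu((-\infty,0))>0$, Fatou's lemma gives $\int D_\lambda\,d\mu\to\infty$, a contradiction. $\square$

**Remark 3.3.** If $\rho$ is also positively homogeneous, then $\rho(Y)=\lim_m\rho_\mu(mY)/m$ is a mixture of the mean, the minimum and the maximum. In particular, $\rho(1+B)$ is affine in $\mathbf P\{B=1\}\in(0,1)$ for an indicator $B$. This excludes VaR and CVaR at every confidence level in $(0,1)$.

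The expected spread is submodular whenever the activation functions $1-e^{-h_v}$ are submodular [8]. Under risk aversion, the hazards themselves must be submodular.

**Proposition 3.4.** *Let $h:2^U\to[0,\infty)$ be a hazard that is not submodular, and let $\mu$ be admissible with $\mu((0,\infty))>0$. Then $\rho_\mu(g(A(\cdot)))$ fails to be submodular for some monotone submodular payoff $g$ and some network in which one vertex has hazard $h$ and all others follow the independent cascade rule.*

*Proof.* Choose $X,Y\subseteq U$ with $\gamma=h(X\cap Y)+h(X\cup Y)-h(X)-h(Y)>0$. Choose $\lambda_0>0$ with $\mu(\{\lambda_0\})=0$ and $\mu((\lambda_0,\infty))>0$. Let $M$ be large and $\eta=e^{-\lambda_0M}$.

Add to $U$ a vertex $v$ with hazard $h$, and a separate edge $(s,w)$ of probability $1-\eta$. Let the payoff be $M$ if $v$ or $w$ is active, and zero otherwise. For $S\subseteq U$ and $0<\lambda<\infty$, the seeds $S+s$ have entropic value

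$$M-\lambda^{-1}\log(1+te^{-h(S)}),\qquad t=\eta(e^{\lambda M}-1).$$

Let $D_\lambda$ be the sum of the entropic values at $X\cap Y$ and $X\cup Y$, minus those at $X$ and $Y$. Then $D_\lambda=\psi(t)/\lambda$, where $\psi(t)\to\gamma$ as $t\to\infty$, and $|\psi(t)|\le c\min\{t,1\}$ for a constant $c$ depending only on $h$. Since $(e^{\lambda M}-1)/\lambda$ increases in $\lambda$, we have $|D_\lambda|\le c/\lambda_0$ throughout.

As $M\to\infty$, $D_\lambda$ tends to $0$ on $[0,\lambda_0)$ and to $\gamma/\lambda$ on $(\lambda_0,\infty)$. Also $D_{\pm\infty}=0$. By dominated convergence, $\int D_\lambda\,d\mu>0$ for large $M$. $\square$

This applies to the linear threshold model, for example with $|U|=2$ and $h(S)=-\log(1-|S|/3)$.

**Remark 3.5.** For arbitrary stochastic submodular utilities, only the mean preserves submodularity. Take the additive utility on three elements with weights $P$, $P'$ and $M+1-P$. It gives (4) and (5) for any joint law of bounded nonnegative $P,P'$ with $P\le M+1$. So $\rho$ is additive without any independence. If $P$ is uniform on a list of $m$ values, its $m$ cyclic shifts sum to the constant $m\mathbf E[P]$, and hence $\rho(P)=\mathbf E[P]$. Monotonicity extends this to all $P$.

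## 4. Maximization under strong risk aversion

Submodularity does not by itself give an algorithm. The quantity $\mathbf E[e^{-\lambda f}]$ may be dominated by exponentially rare scenarios, which sampling does not find. Our second main result overcomes this for bounded random depth.

The payoff and the matroid are given by oracles. The measure $\mu$ is given as a finite list of atoms and masses. All finite numbers are rational and written in binary, and $\sigma$ denotes the input size, including the bit length of the values of $g$.

**Theorem 4.1.** *Fix $d\ge1$ and $\varepsilon\in(0,1/2)$. Consider problem (1) for an independent cascade network of random depth at most $d$, a monotone submodular payoff $g$, a matroid $\mathcal I$, and $\rho=\rho_\mu$ with $\mu$ admissible and finitely supported. For $\zeta\in(0,1)$, a randomized algorithm running in time polynomial in $\sigma$ and $1/\zeta$ finds, with probability at least $3/4$, a set $X\in\mathcal I$ with*

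$$\rho_\mu(f(X,\omega))\ge(1-1/e-\varepsilon)\,\mathrm{OPT}-\zeta g(V).$$

For $g(A)=|A|$, every nonempty seed set has value at least one. Taking $\zeta=\varepsilon/|V|$ then gives the purely multiplicative factor $1-1/e-2\varepsilon$. Networks without random edges already encode Maximum Coverage, so exceeding $1-1/e$ by a constant is NP-hard for every risk measure [2, 9].

**Corollary 4.2.** *For the networks, payoffs and matroids of Theorem 4.1, suppose that we are given $\theta>0$ and an integer $L\ge1$ such that some $X^*\in\mathcal I$ has $\mathbf P\{f(X^*,\omega)<\theta\}\le e^{-L}$. In randomized polynomial time we can find $X\in\mathcal I$ with*

$$\mathbf P\{f(X,\omega)\le c\theta\}\le2e^{-(1-1/e-c-2\varepsilon)L}\qquad\text{for all } c\in[0,1).$$

*Proof.* Apply Theorem 4.1 to the payoff $\min\{g,\theta\}$, with $\lambda=L/\theta$ and $\zeta=\varepsilon$. The set $X^*$ has $\lambda\mathrm{Ent}_\lambda\ge L-\log2$. So the output has $\lambda\mathrm{Ent}_\lambda\ge(1-1/e-2\varepsilon)L-\log2$, and Markov's inequality gives the claim. $\square$

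Thus exponentially small failure probabilities are attainable, at a constant loss in the level and in the exponent. In the hard instances of [3], by contrast, no failure probability bounded away from $1/e$ from below can be guaranteed, even when the optimum never fails.

We prove Theorem 4.1 one layer of random edges at a time. Let $\omega\subseteq U$ contain each $u$ independently with probability $p_u\in(0,1]$. For a nonnegative monotone submodular $W:2^U\to\mathbb R$, put

$$TW(S)=-\log\mathbf E[e^{-W(S\cap\omega)}].$$

Then $TW$ is nonnegative. It is monotone submodular by Proposition 2.2, applied to a network with one separate edge for each $u$.

**Proposition 4.3.** *Let $\varepsilon,\zeta\in(0,1)$, $K=\lceil\log(2/\varepsilon)\rceil$ and $r=\lceil(8K/\varepsilon)^2\rceil$. Given an oracle for $W$, a randomized algorithm defines a nonnegative monotone submodular function $\widehat W$ such that, with probability at least $1-\zeta$,*

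$$|\widehat W(S)-TW(S)|\le\varepsilon\,TW(S)+\zeta\qquad\text{for all } S\subseteq U.$$

*Each value of $\widehat W$ is computed exactly with $(\sigma/(\varepsilon\zeta))^{O(r)}$ operations and oracle calls.*

We need two facts about functions on products of chains. Here submodularity is defined with coordinatewise minimum and maximum.

**Theorem 4.4** (Topkis [10]; Schrijver [11]). *Minimizing a submodular function on a product of finite chains over some of its coordinates leaves a submodular function of the others. Given a value oracle, its minimum can be found with a number of operations and oracle calls polynomial in the total length of the chains.*

We also use the Gibbs variational principle. For distributions $\pi,\pi_0$ on a finite set,

$$\mathbf E_\pi[F]+\mathrm{KL}(\pi\|\pi_0)\ge-\log\mathbf E_{\pi_0}[e^{-F}], \tag{6}$$

with equality for $\pi\propto\pi_0e^{-F}$.

*Proof of Proposition 4.3.* Let $C=\{u:p_u=1\}$ and $R=U\setminus C$. For $u\in R$, write $1-p_u=2^{-k}(1-p')$ with $0\le p'<1/2$. Replace $u$ by $k$ copies of probability $1/2$ and, if $p'>0$, one copy of probability $p'$. We regard $u$ as present when any copy is present. The maps between originals and copies preserve unions, and there are polynomially many copies. So we may assume $p_u\le1/2$ on $R$. Let $n=|R|$.

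Fix $S$, and put $Z=e^{-TW(S)}$ and $Z_u=e^{-TW(S-u)}$. For $u\in S\cap R$ we have $(1-p_u)Z_u\le Z\le Z_u$. Since $x-1\le2\log x$ on $[1,2]$, the submodularity and nonnegativity of $TW$ give

$$\sum_{u\in S\cap R}\Big(\frac{Z_u}{Z}-1\Big)\le2\sum_{u\in S}\big(TW(S)-TW(S-u)\big)\le2\,TW(S). \tag{7}$$

*Step 1 (bounding the marginal values).* Define

$$W_K(S)=\min_{Y\subseteq R}\big\{W(Y\cup(S\cap C))+K|(S\cap R)\setminus Y|\big\}.$$

This function is nonnegative and monotone, and it is submodular by Theorem 4.4. It is at most $W$, and adding an element of $R$ increases it by at most $K$. We claim that

$$(1-\varepsilon)TW\le TW_K\le TW. \tag{8}$$

Only the first inequality needs proof. Let $\phi(t)$ be the value of $TW(S)$ when every $p_u$ with $u\in R$ is multiplied by $t\in(0,1]$. Since $Z$ is affine in each probability, $t\phi'(t)$ equals the left side of (7) at the scaled probabilities. Hence $t\phi'(t)\le2\phi(t)$, which gives $\phi(t)\ge t^2\phi(1)$.

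Given $\omega$, let $Y$ attain $W_K(S\cap\omega)$. Obtain $\tilde\omega$ by deleting each element of $\omega\cap R$ independently with probability $e^{-K}$. Considering only the event that all of $(S\cap\omega\cap R)\setminus Y$ is deleted, we obtain

$$\mathbf E[e^{-W(S\cap\tilde\omega)}\mid\omega]\ge e^{-W_K(S\cap\omega)}.$$

Therefore $TW_K(S)\ge\phi(1-e^{-K})\ge(1-2e^{-K})TW(S)$, which proves (8).

*Step 2 (an adversary with $r$ rounds).* For $q\in[0,p_u]$, let

$$\kappa_u(q)=q\log\frac q{p_u}+(1-q)\log\frac{1-q}{1-p_u}.$$

This function is convex and nonincreasing, with values in $[0,\log2]$. Consider the following game, in which an adversary pays to lower the probabilities.

1. Nature assigns each $u\in R$ an independent uniform batch $j(u)\in\{1,\dots,r\}$.
2. For $j=1,\dots,r$, the adversary chooses $q^j\in\prod_u[0,p_u]$, and then nature reveals a uniform $\xi^j\in[0,1)^R$.
3. The adversary chooses $Y\subseteq R$.

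Write $q_u=q_u^{j(u)}$, $\xi_u=\xi_u^{j(u)}$ and $\omega'=\{u\in R:\xi_u<q_u\}$. The adversary pays

$$Q=W(Y\cup(S\cap C))+K|\omega'\setminus Y|+\sum_{u\in S\cap R}\kappa_u(q_u). \tag{9}$$

Let $G(S)$ be the minimum expected payment. We claim that

$$TW_K(S)\le G(S)\le(1+8K/\sqrt r)\,TW_K(S). \tag{10}$$

Put $F(J)=W_K(J\cup(S\cap C))$ for $J\subseteq S\cap R$. The first two terms of (9) sum to at least $F(\omega'\cap S)$. Applying (6) to batches $r,r-1,\dots,1$ in turn gives the lower bound in (10).

For the upper bound, let $\pi_0$ be the original product law on subsets of $S\cap R$, and let $\nu\propto\pi_0e^{-F}$. Then

$$TW_K(S)=\mathbf E_\nu[F]+\mathrm{KL}(\nu\|\pi_0). \tag{11}$$

Generate the batches from independent uniform times $t_u\in[0,1)$ by $j(u)=\lfloor rt_u\rfloor+1$, and put $t_u^-=\lfloor rt_u\rfloor/r$. Let $J\sim\nu$ be independent of the times. For $u\in S\cap R$, let $a_u(t)$ be the probability that $u\in J$, conditional on all $t_v$ with $v\ne u$ and on the membership in $J$ of those $v\ne u$ with $t_v<t$. This is a martingale in $t\in[0,1]$, and the whole process is independent of $t_u$.

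Let $\Delta_u=F(J+u)-F(J-u)\in[0,K]$. Under the same conditioning, denoted by $\mathcal H$, the definition of $\nu$ gives

$$\frac{a_u(t)}{1-a_u(t)}=\frac{p_u}{1-p_u}\,\mathbf E[e^{-\Delta_u}\mid\mathcal H,\,u\notin J].$$

In particular, the martingale $b_u(t)=1-a_u(t)/p_u$ lies in $[0,1]$. Since $x\le2K(1-e^{-x})$ on $[0,K]$,

$$\mathbf E[\Delta_u\mid\mathcal H,\,u\notin J]\le\frac{2Kb_u(t)}{1-a_u(t)}\le4Kb_u(t). \tag{12}$$

Let $\beta_u=\mathbf E[b_u(t)]$. With $Z$ and $Z_u$ now defined from $W_K$, we have $\mathbf P\{u\notin J\}=(1-p_u)Z_u/Z$. Thus $p_u\beta_u=(1-p_u)(Z_u/Z-1)$, and (7) gives

$$\sum_u p_u\beta_u\le2\,TW_K(S). \tag{13}$$

We now couple $J$ with the game. Process $S\cap R$ in increasing order of time, and put $u$ in $J$ if $\xi_u<a_u(t_u)$. Given the times, this produces the law $\nu$. The adversary plays $q_u=a_u(t_u^-)$ for $u\in S$, plays $q_u=0$ otherwise, and chooses $Y$ optimally. Each $q_u$ uses only the times and the noise of earlier batches, so this is a legal randomized strategy. Its payment is $F(\omega')+\sum_{u\in S\cap R}\kappa_u(q_u)$.

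Jensen's inequality and the chain rule for relative entropy give

$$\sum_u\mathbf E[\kappa_u(q_u)]\le\sum_u\mathbf E[\kappa_u(a_u(t_u))]=\mathrm{KL}(\nu\|\pi_0). \tag{14}$$

Monotonicity and submodularity give $F(\omega')\le F(J)+\sum_{u\in\omega'\setminus J}\Delta_u$. Condition on the times and on the part of $J$ generated before $u$. The event $u\in\omega'\setminus J$ has probability at most $p_u|b_u(t_u)-b_u(t_u^-)|$. Given this event, $J$ has the same law as it has given only $u\notin J$, because later steps use fresh noise. So (12) yields

$$\mathbf E[F(\omega')]-\mathbf E_\nu[F]\le4K\sum_up_u\,\mathbf E\big[\,|b_u(t_u)-b_u(t_u^-)|\;b_u(t_u)\big].$$

We have $\mathbf E[b_u(t_u)^2]\le\beta_u$. Orthogonality of martingale increments gives

$$\mathbf E[(b_u(t_u)-b_u(t_u^-))^2]\le\frac1r\sum_{j=1}^{r}\Big(\mathbf E[b_u(\tfrac jr)^2]-\mathbf E[b_u(\tfrac{j-1}r)^2]\Big)\le\frac{\beta_u}r.$$

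By the Cauchy–Schwarz inequality and (13),

$$\mathbf E[F(\omega')]-\mathbf E_\nu[F]\le\frac{8K}{\sqrt r}\,TW_K(S).$$

Together with (11) and (14), this proves (10). By (8), we conclude that $|G-TW|\le\varepsilon\,TW$.

*Step 3 (computing the game).* Restrict every $q_u^j$ to multiples of $1/m$, where $m\ge2$. Rounding a strategy down only shrinks $\omega'$. By convexity it increases $\kappa_u$ by at most $\kappa_u(0)-\kappa_u(x)$, where $x=\min\{p_u,1/m\}$. Writing $H$ for the binary entropy, this is

$$H(x)+x\log\frac{p_u}{1-p_u}\le H(1/m).$$

Next, replace $\kappa_u$ on the grid by a nonnegative nonincreasing rational function within $1/m$ of it. Running minima of nonnegative approximations give such a function. For a suitable $m$ polynomial in $n/\zeta$, these changes alter $G$ by at most $\zeta/2$.

The noise now matters only through the numbers $\lfloor m\xi_u^j\rfloor$, so the game is finite. Call a choice of $S$ together with a partial play a *position*. The logarithm of the number of positions is polynomial in $|U|$, $r$ and $m$.

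For each of the $r+1$ moves of nature, draw once a list of independent samples. Let $\widehat W(S)$ be the value of the game when each expectation is replaced by the average over its list.

Changing one move of nature changes $Q$, and hence every continuation value, by at most $(K+2)n$. Apply Hoeffding's inequality to the continuation values of the unsampled finite game, and take a union bound over positions. Lists of length polynomial in $|U|,r,m,1/\zeta$ make all these averages accurate within $\zeta/(2r+2)$, with probability at least $1-\zeta$. Minima and averages do not increase a uniform error, so the errors of the $r+1$ moves add up to at most $\zeta/2$. This gives the stated accuracy.

Finally, fix the moves of nature. Then $Q$ is jointly submodular in $(S,q^1,\dots,q^r,Y)$. Indeed, its first term is submodular, and the remaining terms have the forms

$$K\,\mathbf 1[\xi_u<q_u]\,\mathbf 1[u\notin Y]\qquad\text{and}\qquad\mathbf 1[u\in S]\,\kappa_u(q_u).$$

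Each is a nondecreasing function of one coordinate times a nonincreasing function of another, and is therefore submodular.

Averaging and partial minimization preserve submodularity. Hence every sampled continuation value is submodular in $S$ and the adversary's earlier choices, and in particular $\widehat W$ is submodular. It is nonnegative and monotone because $Q$ is so in $S$. By Theorem 4.4, it is computed by $r+1$ nested minimizations, each making polynomially many calls to the next. This gives the running time. $\square$

*Proof of Theorem 4.1.* By rescaling $g$ and the atoms of $\mu$, assume $g(V)=1$. The atoms $\lambda=\pm\infty$ are evaluated exactly by reachability. Replace every atom $\lambda\in[0,\zeta)$ by $\zeta$. By Hoeffding's lemma, this changes the objective by at most $\zeta/8$. Now fix a finite atom $\lambda\ge\zeta$.

Define the *layer* of a random edge as one plus the largest number of random edges on a walk ending at its tail. Let $E_\ell$ be the set of edges in layer $\ell\in\{1,\dots,d\}$. Let $\mathrm{cl}(X)$ be the set reachable from $X$ along sure edges, and put $F_{d+1}(X)=\lambda g(\mathrm{cl}(X))$.

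For $\ell=d,\dots,1$, take the ground set $V\cup E_\ell$, with probability one on $V$ and $p(e)$ on $E_\ell$. Define

$$W_\ell(S)=F_{\ell+1}\big((S\cap V)\cup\mathrm{heads}(S\cap E_\ell)\big),$$

$$F_\ell(X)=TW_\ell\big(X\cup\{e\in E_\ell:\mathrm{tail}(e)\in\mathrm{cl}(X)\}\big).$$

Layers strictly increase along every walk, so exposing them in order produces $A(X)$. Thus $F_1(X)=\lambda\,\mathrm{Ent}_\lambda(f(X,\omega))$.

All set maps in this recursion preserve unions. We may therefore replace each application of $T$ by Proposition 4.3, with parameters $\varepsilon'=\varepsilon/(8d)$ and $\zeta'=\zeta^2/(16dk)$, where $k$ is the number of atoms. The result is a nonnegative monotone submodular function $\widehat F_1$.

The operator $T$ is monotone and commutes with adding constants. By Jensen's inequality, $T(cW)\le c\,TW$ for $c\ge1$, and the reverse holds for $0\le c\le1$. If all applications succeed, induction gives

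$$(1-\varepsilon')^dF_1-d\zeta'\le\widehat F_1\le(1+\varepsilon')^d(F_1+d\zeta').$$

Divide by $\lambda$ and average over the atoms. This gives a nonnegative monotone submodular function $\widehat F$. With probability at least $15/16$, it satisfies $|\widehat F-F|\le(\varepsilon F+\zeta)/4$ everywhere, where $F$ now denotes the objective of (1). Evaluating $\widehat F$ takes time

$$(\sigma/(\varepsilon\zeta))^{O(d^3\varepsilon^{-2}\log^2(2d/\varepsilon))}.$$

The algorithm of [1] gives a $1-1/e$ approximation in expectation for such a function over a matroid. Repeating it and keeping the best output gives the factor $1-1/e-\varepsilon/4$ for $\widehat F$ with probability at least $7/8$. Applying the error bound to this output and to an optimal set proves the theorem. $\square$

**Remark 4.5.** Theorem 4.1 does not cover unbounded random depth, and in particular it does not cover cycles that contain random edges. On such networks the objective is still submodular, and sampling estimates $\mathrm{Ent}_\lambda$ in polynomial time when $\lambda g(V)=O(\log\sigma)$. We do not know whether the factor $1-1/e-\varepsilon$ is attainable there in polynomial time for all $\lambda$.

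## 5. Related work

After Maehara [3], positive results for CVaR mostly changed the solution concept. Ohsaka and Yoshida [12] and Wilder [13] optimize portfolios of sets. Zhou and Tokekar [14] return a single set, with a guarantee that involves curvature and an additive loss. Zhang et al. [15] minimize the number of seeds under a VaR constraint, with an error that depends on the concentration of the spread. We instead keep a single feasible set and ask which objectives retain submodularity. Wang and Yu [16] study a different property, namely submodularity of a risk measure on the lattice of random variables.

Mossel and Roch [8] proved that local submodularity implies global submodularity for the expected spread. Propositions 2.2 and 3.4 give the risk averse counterpart. For independent cascades with an additive payoff, inequality (2) follows from the percolation inequalities of [6, 17] by adding an auxiliary sink. Our proof uses their induction, with Case 2 taking the place of the Harris inequality. The representation of additive statistics is due to Mu et al. [7]. Our contribution to Theorem 3.1 is to derive additivity from submodularity and to determine which mixing measures occur.

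Evaluating an entropic measure is a partition function problem. For a coverage payoff with all $p_u=1/2$ and $\lambda=\log2$, the quantity $\mathbf E[e^{-\lambda f}]$ is the fraction of vertex subsets of a bipartite graph that are independent. Liu and Yin [18] approximate this count in time $\exp(\widetilde O(n^{1/3}))$. Proposition 4.3 gives a guarantee of a different kind. It approximates the logarithm in polynomial time, with an error relative to that logarithm apart from the term $\zeta$, and it does so for all sets at once by a submodular function.

Several ingredients of Section 4 have earlier sources. Submodular minimization has been used to compute variational and mean-field bounds on partition functions [19, 20]. Weakening dependence by revealing random batches is the idea behind correlation rounding [21], and it has also been applied to lower tails [22]. Replacing expectations by samples is standard in multistage stochastic optimization [23].
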